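# Beyond the Condition-Number Assumption: Global Linear Convergence of Discrete-Time IGO on Convex Quadratics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-Geometric Optimization (IGO) with Gaussian distributions, full covariance adaptation and truncation weights is a basic model of covariance-adaptive search. Kimura and Akimoto proved that its mean converges on strongly convex quadratics for quantile levels $q<1/2$ and learning rates $\tau<\tau_{\rm crit}(q)$, assuming that the condition number of the scaled covariance is bounded at sufficiently frequent iterations. We remove this assumption in two settings. In the first, $\tau$ is at most a positive number depending only on $q$, and the dimension, Hessian and initial distribution are arbitrary. For $q$ near $1/2$ this covers every $\tau<\tau_{\rm crit}(q)$. In the second, $q<1/2$ and $\tau<\tau_{\rm crit}(q)$ are arbitrary, and the scaled initial covariance has at most two distinct eigenvalues. In both settings we prove that the condition number is bounded after a logarithmic transient and that convergence is linear, with constants independent of the Hessian. For the remaining subcritical learning rates we weaken the assumption to boundedness along one subsequence. Above $\tau_{\rm crit}(q)$ we prove premature convergence.

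**Keywords:** Information-Geometric Optimization · Covariance Adaptation · Linear Convergence · Parabolic Ridge

## 1 Introduction

Evolution strategies such as CMA-ES minimize a black-box function by ranking samples from a Gaussian distribution and adapting its mean and covariance. Adapting the covariance makes them effective on ill-conditioned problems. It also complicates their analysis, because the distribution might degenerate before its mean reaches the optimum.

Information-Geometric Optimization (IGO) [15] gives a clean model of this difficulty. Kimura and Akimoto [14] studied its infinite-population update on $f(x)=x^\top Ax$, with a fixed learning rate $\tau$ and truncation at a quantile level $q$. They proved that the covariance $C_t$ tends to zero. For $q<1/2$ and $\tau<\tau_{\rm crit}(q)$, they also proved that the mean $m_t$ tends to the optimum, provided that ${\rm Cond}(AC_t)$ is bounded on a set of iterations of sufficiently high density. This hypothesis concerns the unknown trajectory, and they left its removal open.

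This paper makes three contributions, collected in Corollary 1.

First, we prove convergence with no hypothesis on the trajectory whenever $q<1/2$, $\tau<\tau_{\rm crit}(q)$, and one of the following holds.

- **(A)** $\tau\le\tau_0(q)$, where $\tau_0(q)>0$ is independent of the dimension $d$, of $A$, and of $(m_0,C_0)$. There is an absolute constant $q_*<1/2$ such that this is no restriction for $q\ge q_*$.
- **(B)** $m_0$ is a sum of at most two eigenvectors of $C_0A$. This always holds for $d\le2$. In any dimension, it holds for every $m_0$ and isotropic $C_0$ on the sphere, cigar, discus and two-axes functions.

Second, we strengthen the conclusion in these cases. After a logarithmic transient, ${\rm Cond}(AC_t)$ is bounded and the expected objective value contracts at every iteration. The bound and the contraction factor depend only on $(d,q,\tau)$.

Third, for all $\tau<\tau_{\rm crit}(q)$ we show that $\liminf_t{\rm Cond}(AC_t)<\infty$ suffices for convergence, which contains the result of [14]. For $\tau>\tau_{\rm crit}(q)$, convergence fails whenever $m_0\neq0$ and $C_0$ is small enough.

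We do not remove the hypothesis in every case. If neither (A) nor (B) holds, our result remains conditional. We do not treat $\tau=\tau_{\rm crit}(q)$, and our constants are not numerically explicit.

The proof examines the limits of degenerating distributions. In standardized coordinates, the dangerous limits are parabolic ridges. We find a quantity that decreases at every step on a ridge and deduce that the distribution expands there on average. A potential function then shows that all degenerate limits are repelling.

Section 2 reviews earlier work, and Section 3 sets up the algorithm. Section 4 contains the analysis, and Section 5 concludes. Two estimates are proved in the appendices.

## 2 Related Work

One line of work studies the continuous-time IGO flow [3, 6, 12]. A second treats positive learning rates. It includes quantile improvement [5] and the convergence of a full-covariance natural gradient method whose weights are not quantile-based [1]. The value $\tau_{\rm crit}$ was identified in [15] as the threshold for variance growth on linear functions. The closest result to ours is that of Kimura and Akimoto [14]. We use their descent argument and their approximation of the selected region by a half-space.

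Linear convergence is known for several algorithms with a separate step-size mechanism. These include the (1+1)-ES with a covariance of bounded condition number [2], an elitist Hessian estimation strategy [13], and CMA-ES on ellipsoidal functions [10]. Gissler [11] recently proved local linear convergence near nondegenerate minima, without covariance adaptation. These results do not apply to the present update, in which one covariance recursion must control both scale and shape.

We show that a boundary is repelling by testing a potential against every invariant measure on it. This method comes from permanence theory in mathematical ecology; see Schreiber [17] and Garay and Hofbauer [9].

## 3 Information-Geometric Optimization (IGO)

### 3.1 The Gaussian Update

Let $f(x)=x^\top Ax$ on $\mathbb R^d$ with $A\succ0$, and let $P_t=\mathcal N(m_t,C_t)$ with $C_0\succ0$. Fix $q\in(0,1)$ and $\tau\in(0,1]$. Let $m_t^\star$ and $C_t^\star$ be the mean and covariance of $P_t$ conditioned on $f$ being at most its $q$-quantile. In expectation parameters, the IGO update is [14, 15]
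$$
\begin{aligned}
m_{t+1}&=(1-\tau)m_t+\tau m_t^\star,\\
C_{t+1}&=(1-\tau)C_t+\tau C_t^\star+\tau(1-\tau)(m_t^\star-m_t)(m_t^\star-m_t)^\top .
\end{aligned}\tag{1}
$$
Thus $P_{t+1}$ matches the first two moments of a mixture of $P_t$ and its truncation. Write $V(P_t)=\mathbb E_{P_t}f$. With $\phi$ and $\Phi$ the standard normal density and distribution function, put
$$
\alpha_q=\Phi^{-1}(q),\qquad c_q=\frac{\phi(\alpha_q)}q,\qquad \tau_{\rm crit}=-\frac{\alpha_q}{c_q},\qquad \beta=\tau c_q^2(\tau_{\rm crit}-\tau).
$$
On a linear function, the standardized covariance after one step is $I+\beta ee^\top$, where $e$ is the unit gradient in standardized coordinates [14, 15].

### 3.2 Standardized States

A *state* is a pair $\xi=(B,v)\ne(O,0)$ with $B\succeq0$ and $v\in\mathbb R^d$. It represents $W(z)=z^\top Bz+2v^\top z$ under $Z\sim\mathcal N(0,I)$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $B$, let $\kappa$ be the $q$-quantile of $W(Z)$, and set
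$$
s^2={\rm Var}\,W(Z)=2\,{\rm Tr}B^2+4\|v\|^2,\qquad w(u)=1-\tau+\frac\tau q\,\mathbb I\{u\le\kappa\}.
$$
Let $Q$ have density $w(W(z))$ with respect to $\mathcal N(0,I)$, and denote its mean and covariance by $\mu$ and $G\succ0$. Define
$$
\mathcal T\xi=\big(G^{1/2}BG^{1/2},\ G^{1/2}(v+B\mu)\big).
$$
If $C_t=S_tS_t^\top$ and $\xi_t=(S_t^\top AS_t,S_t^\top Am_t)$, then (1) gives $\xi_{t+1}=\mathcal T\xi_t$ with $S_{t+1}=S_tG^{1/2}$. The $\lambda_j$ are then the eigenvalues of $AC_t$.

The law of $W(Z)$ has no atoms and its support is an interval. Hence $\kappa$, $\mu$, $G$ and $\mathcal T$ are continuous in $\xi$, including at singular $B$. The map $\mathcal T$ is positively homogeneous of degree one. It therefore induces a continuous *normalized map* on the compact set $\mathcal K=\{s=1\}$, and $\mu$, $G$, $G^{-1}$ are uniformly bounded.

Call a state a *bowl* if $W$ is bounded below, and a *ridge* otherwise. Call it *regular* if $B\succ0$. A *stratum* consists of all bowls, or all ridges, with a given rank $k$ of $B$. Each stratum is preserved by $\mathcal T$.

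On bowls let $V=\mathbb EW-\min W=v^\top B^+v+{\rm Tr}B$, where $B^+$ is the pseudoinverse. Then $V(\xi_t)=V(P_t)$. The decrease of $V$ in one step is $\mathbb EW-\mathbb E_QW$, which is positive and continuous on all of $\mathcal K$. Consequently (compare [14, Proposition 1]),
$$
c\,s(\xi)\le V(\xi)-V(\mathcal T\xi)\le K\,s(\xi).\tag{2}
$$
Unless stated otherwise, $c$ and $K$ are positive constants that depend only on $(d,q,\tau)$ and may change between lines. By (2), $\sum_ts(\xi_t)<\infty$. Hence $C_t\to O$, and $f(m_t)$ and $V(P_t)$ have a common limit.

## 4 Convergence Analysis of IGO

Section 4.1 assigns a growth rate to each ergodic measure of the normalized map. Section 4.2 shows that this rate is positive on ridges. Section 4.3 deduces linear convergence, and Section 4.4 treats the other learning rates.

### 4.1 Growth Rates

An ergodic probability measure $\pi$ of the normalized map is carried by one stratum. Its *growth rate* is $\chi=\int\log s(\mathcal T\xi)\,d\pi(\xi)$.

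**Lemma 1.** *For $\pi$-almost every $\xi$ there are return times $T\to\infty$ with the following property. If $X$ is continuous on the stratum, homogeneous of degree $p$, and $X(\xi)>0$, then*
$$
\log X(\mathcal T^T\xi)=p\chi T+o(T).
$$
*If $0<X\circ\mathcal T\le X$ almost surely, then $p\chi\le0$. If also $X\circ\mathcal T<X$ with positive probability, then $p\chi<0$. In particular, $\chi<0$ on bowls.*

*Proof.* By Poincaré recurrence, choose times along which the normalized state tends to $\xi$. Then $X/s^p$ tends to $X(\xi)$, while Birkhoff's theorem gives $\log s(\mathcal T^T\xi)=\chi T+o(T)$. If $\log(X\circ\mathcal T/X)\le0$, Birkhoff's theorem also identifies its integral with $p\chi$. For bowls take $X=V$ and use (2). ∎

**Lemma 2.** *Let $\mathcal S$ be a continuous self-map of a compact metric space, and let $g$ be continuous. If $\int g\,d\pi<0$ for every ergodic $\pi$, then $\sum_{t<N}g\circ\mathcal S^t<-1$ everywhere for some $N$.*

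*Proof.* Otherwise there are orbit segments of every length with sum at least $-1$. A weak limit of their empirical measures is invariant and gives $g$ a nonnegative integral. This contradicts the ergodic decomposition. ∎

### 4.2 Expansion on Parabolic Ridges

Throughout this subsection $\tau<1$. Consider a ridge of rank $k$. Diagonalizing $B$ and completing squares gives, up to an additive constant,
$$
W=y+\|x\|^2,\qquad y\sim\mathcal N(0,\sigma^2),\quad x_i\sim\mathcal N(b_i,\lambda_i)\quad(1\le i\le k),\tag{3}
$$
with independent coordinates. Here $\sigma/2>0$ is the length of the projection of $v$ on $\ker B$, and $\|b\|^2=v^\top B^+v$. The remaining coordinates are unaffected by selection. Our key quantity is
$$
L=\|b\|/\sigma^2,
$$
which is homogeneous of degree $-3/2$. In one-step calculations we rescale so that $\sigma=1$. A superscript $+$ on $b$, $\sigma$, $\lambda_i$ or $L$ denotes the value after the step.

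Let $\eta$ be an independent exponential variable of mean one. For bounded measurable $\varphi$ and $a\ge0$, put $\varphi_a(u)=\mathbb E\varphi(u+2a\eta)$. For positive $a$ and $\lambda$,
$$
\varphi_a-2a\varphi_a'=\varphi,\qquad (\lambda-a)(\varphi_a)_\lambda=\lambda\varphi_\lambda-a\varphi_a.\tag{4}
$$
For a polynomial $g$, apply Gaussian integration by parts in $x_i$ to $g\,\varphi_{\lambda_i}(W)$. The first identity in (4) then gives
$$
\mathbb E[x_i\,g\,\varphi(W)]=\mathbb E[(b_ig+\lambda_i\partial_ig)\,\varphi_{\lambda_i}(W)].\tag{5}
$$
This is a form of the classical recursion that adds two degrees of freedom to a chi-square variable.

For affine $g$ and $h$ define
$$
\Lambda_a=\mathbb Ew_a(W),\qquad \bar g_a=\frac{\mathbb E[g\,w_a(W)]}{\Lambda_a},\qquad {\rm Cov}_a(g,h)=\mathbb E[(g-\bar g_a)(h-\bar h_a)w_a(W)].
$$
Thus ${\rm Cov}_0$ is the covariance under $Q$. The weight $w_a$ is nonincreasing in $a$, and strictly decreasing where $W<\kappa$. So $\Lambda_a$ is strictly decreasing, and $0<{\rm Cov}_a(g,g)<{\rm Cov}_0(g,g)$ for $a>0$ and nonconstant $g$. Integration by parts in $y$, together with (4), gives
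$$
{\rm Cov}_a(g,y)=\Lambda_a\,\partial_yg+\frac{\bar g_a-\bar g_0}{2a}.\tag{6}
$$

**Lemma 3.** *Let $\varepsilon=y-2r^\top x-{\rm const}$ be the centered residual of the linear regression of $y$ on $x$ under $Q$. Then*
$$
r_i=\frac{b_i\,\bar\varepsilon_{\lambda_i}}{2\lambda_i},\qquad b_i^+=b_i\,{\rm Cov}_{\lambda_i}(\varepsilon,y),\qquad(\sigma^+)^2={\rm Cov}_0(\varepsilon,y),
$$
*where $b^+$ is expressed in the old basis.*

*Proof.* Under the updated Gaussian, $\varepsilon$ and $x$ are independent, and $W=\varepsilon+\|x+r\|^2+{\rm const}$. This has the form (3) after a rotation. Hence $b^+=\mathbb E_Qx+r$ and $(\sigma^+)^2={\rm Cov}_0(\varepsilon,\varepsilon)={\rm Cov}_0(\varepsilon,y)$.

By (5), $\mathbb E_Qx_i=\Lambda_{\lambda_i}b_i$ and $0=\mathbb E_Q[x_i\varepsilon]=\Lambda_{\lambda_i}(b_i\bar\varepsilon_{\lambda_i}-2\lambda_ir_i)$. This determines $r_i$, and (6) gives the formula for $b_i^+$. ∎

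It follows that $0<L^+<L$ whenever $b\ne0$ and
$$
0<{\rm Cov}_{\lambda_i}(\varepsilon,y)<{\rm Cov}_0(\varepsilon,y)\quad\text{for all $i$ with }b_i\neq0.\tag{7}
$$
The next two lemmas establish (7) in cases (A) and (B).

**Lemma 4.** *For every $q_0\in(0,1/2)$ there is $\tau_0(q_0)>0$ such that (7) holds for all ridges in all dimensions, whenever $q\in[q_0,1/2)$ and $\tau\le\tau_0(q_0)$.*

The proof is in Appendix A. This lemma defines $\tau_0$ in (A), and we may take $\tau_0$ to be nondecreasing. Since $\tau_{\rm crit}(q)\to0$ as $q\to1/2$, there is an absolute constant $q_*<1/2$ with $\tau_{\rm crit}(q)\le\tau_0(q)$ on $[q_*,1/2)$.

For a given $\lambda>0$, let $p_j$ be the density of $W$ plus $j$ independent copies of $2\lambda\eta$. These densities are smooth and satisfy $p_j=p_{j+1}+2\lambda p_{j+1}'$. The definition of $w_\lambda$ and integration by parts in $y$ give
$$
\Lambda_\lambda=1-\frac{2\lambda\tau}q\,p_1(\kappa),\qquad \bar y_\lambda-\bar y_0=\frac\tau q\Big(p_0(\kappa)-\frac{p_1(\kappa)}{\Lambda_\lambda}\Big).\tag{8}
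$$

**Lemma 5.** *If $b$ is an eigenvector of ${\rm diag}(\lambda_1,\dots,\lambda_k)$, then (7) holds for all $q,\tau\in(0,1)$.*

*Proof.* After a rotation and relabeling, $b_1>0$ and $b_i=0$ for $i>1$. Let $\lambda$ be the variance of $x_1$, which need not be the largest eigenvalue. By Lemma 3, $r_i=0$ for $i>1$. Put $t_a=\bar\varepsilon_a/(2a)$, so that $r_1=b_1t_\lambda$ and ${\rm Cov}_a(\varepsilon,y)=\Lambda_a+t_a$. If $r_1=0$, then $\varepsilon-y$ is constant and (7) is immediate.

*Case $r_1<0$.* Define $a\in(0,\lambda)$ by $1/a=1/\lambda-4\Lambda_\lambda b_1r_1$. By (5) and (4),
$$
{\rm Cov}_a(\varepsilon,x_1)=b_1\mathbb E[(\varepsilon-\bar\varepsilon_a-\bar\varepsilon_\lambda)(w_a)_\lambda(W)]
=\frac{2a\lambda b_1}{\lambda-a}(\Lambda_at_\lambda-\Lambda_\lambda t_a).
$$
The choice of $a$ makes $t_a$ cancel in
$$
{\rm Cov}_a(\varepsilon,\varepsilon)=\Lambda_a+t_a-2r_1{\rm Cov}_a(\varepsilon,x_1)=\frac{\Lambda_a}{\Lambda_\lambda}{\rm Cov}_\lambda(\varepsilon,y).
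$$
Since $\Lambda_a>\Lambda_\lambda$ and $0<{\rm Cov}_a(\varepsilon,\varepsilon)<{\rm Cov}_0(\varepsilon,y)$, we obtain (7).

*Case $r_1>0$.* Now $\bar\varepsilon_\lambda>0$, so the lower bound in (7) holds. Also $\bar y_\lambda>\bar y_0$, because (5) gives
$$
b_1\Lambda_\lambda(\bar y_\lambda-\bar y_0)={\rm Cov}_0(x_1,y)=2r_1{\rm Cov}_0(x_1,x_1)>0.
$$
Let $\widetilde{\rm Cov}$ be the covariance under the probability measure with weight proportional to $w-w_\lambda$. The law of total covariance gives
$$
{\rm Cov}_0(\varepsilon,y)-{\rm Cov}_\lambda(\varepsilon,y)=(1-\Lambda_\lambda)\widetilde{\rm Cov}(y-2r_1x_1,y)+\frac{\Lambda_\lambda}{1-\Lambda_\lambda}\bar\varepsilon_\lambda(\bar y_\lambda-\bar y_0).
$$
The last term is positive, so it suffices to prove $\widetilde{\rm Cov}(x_1,y)\le0$.

Up to a common positive factor, the integrals of $1,y,x_1,x_1y$ against $(w-w_\lambda)(W)$ are $p_1,\,-p_1',\,b_1p_2,\,-b_1p_2'$, evaluated at $\kappa$. The last two follow from (5). Therefore
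$$
\widetilde{\rm Cov}(x_1,y)=b_1\frac{p_2p_1'-p_1p_2'}{p_1^2}=2\lambda b_1\frac{p_2p_2''-(p_2')^2}{p_1^2}.\tag{9}
$$

We claim that $e^{-\theta u}p_j(u)$ is unimodal for $j=1,2$ and all $\theta\ge0$. The variable $x_1^2+2\lambda\eta$ is a scaled noncentral chi-square with three degrees of freedom. Its density is proportional to $e^{-u/(2\lambda)}\sinh(b_1\sqrt u/\lambda)$ and is log-concave. Hence $p_j$ is the convolution of a log-concave density with the law of $\sum_{i>1}x_i^2$, a sum of independent gamma variables. Multiplication by $e^{-\theta u}$ preserves this description. Sums of independent gamma variables are self-decomposable, and self-decomposable laws are unimodal [18]. Convolution with a log-concave density preserves unimodality [19]. This proves the claim.

By (8), $p_1(\kappa)<p_0(\kappa)$, so $p_1'(\kappa)>0$. Thus $p_1$ is nondecreasing on $(-\infty,\kappa]$, and so is $p_2$. Take $\theta=p_2'(\kappa)/p_2(\kappa)\ge0$. The unimodal function $e^{-\theta u}p_2(u)$ has a critical point at $\kappa$, so its second derivative there is nonpositive. This says that (9) is nonpositive. ∎

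It remains to consider $b=0$. Then $r=0$ and $b^+=0$, and (5) gives $\lambda_i^+=\Lambda_{\lambda_i}\lambda_i$. The next lemma is proved in Appendix B.

**Lemma 6.** *Suppose that $k\ge1$, $b=0$, $\lambda_1=\dots=\lambda_k=\lambda$ and $\tau\le\tau_{\rm crit}(q)$. Then $(\sigma^+)^2\ge\Lambda_\lambda\sigma^2$.*

In case (A) let $\mathcal K'=\mathcal K$. In case (B) let
$$
\mathcal K'=\{\xi\in\mathcal K:\dim{\rm span}(v,Bv,B^2v)\le2\}.
$$
This set is closed. It consists of the states for which $v$ lies in a $B$-invariant subspace of dimension at most two, and it contains the normalized initial state. By reflection symmetry, such a subspace contains $\mu$ and is $G$-invariant. Hence $\mathcal K'$ is forward invariant.

**Proposition 1.** *Let $q<1/2$ and $\tau<\tau_{\rm crit}(q)$, and assume (A) or (B). Every ergodic measure carried by the ridges in $\mathcal K'$ has $\chi>0$.*

*Proof.* If $k=0$, then $W$ is linear and $\chi=\frac12\log(1+\beta)>0$.

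Let $k\ge1$. In case (B), $v$ has nonzero projections on at most two eigenspaces of $B$, one of which is the kernel. So $b$ is zero or an eigenvector. Thus (7) holds in both cases, by Lemmas 4 and 5. The set $\{b\ne0\}$ is invariant. If it has measure one, Lemma 1 applied to $L$ gives $-\frac32\chi<0$, as required.

Suppose instead that $b=0$ almost surely. The function $a\Lambda_a$ is increasing by (4), and $\Lambda_a$ is strictly decreasing. Hence $\lambda_1/\lambda_k$ strictly decreases unless it equals one. It has degree zero, so Lemma 1 forces $\lambda_1=\lambda_k$ almost surely. Since $\lambda_1$ strictly decreases, $\chi<0$. By Lemma 6, the quantity $\lambda_1/\sigma^2$ of degree $-1$ is nonincreasing, so $\chi\ge0$. This case is therefore impossible. ∎

### 4.3 Control of the Condition Number

For a regular state let $\hat B=B+vv^\top/s$, with eigenvalues $\hat\lambda_1\ge\dots\ge\hat\lambda_d$. Define
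$$
V_n=s\prod_{j\le n}\frac{\hat\lambda_j}{\lambda_j}\quad(0\le n\le d),\qquad U=\sum_{n=1}^d3^n\log\frac{V_{n-1}V_n}{\lambda_n^2}.
$$
The potential $U$ is continuous and scale invariant. We have $\lambda_1\le s=V_0\le\dots\le V_d=s+v^\top B^{-1}v$. Moreover, $s\le\sqrt2\,V$ and ${\rm Tr}B\le\sqrt d\,s$. These inequalities give
$$
cV\le V_d\le KV,\qquad 0\le\log\frac{V_d}{\lambda_d}\le U\le3^{d+1}\log\frac{V_d}{\lambda_d}.\tag{10}
$$
For any vector $\mu$ and $\tilde v=v+B\mu$, Cauchy–Schwarz gives
$$
vv^\top\preceq2\tilde v\tilde v^\top+2(\mu^\top B\mu)B,\tag{11}
$$
and the same holds with $v$ and $\tilde v$ exchanged. Since the one-step $\mu$, $G$ and $G^{-1}$ are bounded, a step changes $\log s$, $\log\lambda_j$, $\log\hat\lambda_j$ and $U$ by at most a constant.

**Lemma 7.** *Let $\pi$ be ergodic and carried by singular states. If these are ridges, assume $\chi>0$. For $\pi$-almost every $\bar\xi$, along its return times,*
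$$
\limsup_{\xi\to\bar\xi,\ \xi\ \rm regular}\big[U(\mathcal T^T\xi)-U(\xi)\big]\le-|\chi|T+o(T).
$$

*Proof.* Let $\bar\xi=(\bar B,\bar v)$ have rank $k$. Fix a large return time $T$ and a sequence of regular states $\xi\to\bar\xi$. Pass to a subsequence along which the $T$-step increments of $\log\lambda_j$, $\log\hat\lambda_j$ and $\log V_n$ converge, with limits $l_j$, $\hat l_j$ and $D_n$. We must bound
$$
\sum_{n=1}^d3^n(D_{n-1}+D_n-2l_n).\tag{12}
$$
The symbols $\simeq$ and $\lesssim$ allow errors $o(T)$ that do not depend on the sequence. Lemma 1 gives $l_j\simeq\hat l_j\simeq\chi T$ for $j\le k$, and $D_n\simeq\chi T$ for $n\le k$. So the terms of (12) with $n\le k$ are $\simeq0$.

Write $\mathcal T^T\xi=(S^\top BS,S^\top\tilde v)$ with $\tilde v=v+B\mu$, where $S$ and $\mu$ now describe all $T$ steps. They converge as $\xi\to\bar\xi$, and the limit of $S$ is the identity on $\mathcal F=\ker\bar B\cap\bar v^\perp$. The matrix $\hat B$ at time $T$ is $S^\top\tilde BS$, where $\tilde B=B+\tilde v\tilde v^\top/s(\mathcal T^T\xi)$. The limits of $\hat B$ and $\tilde B$ both have kernel $\mathcal F$.

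We use the following observation.

> (∗) If $M\succ0$ tends to a matrix with kernel $\mathcal F$, then the $\dim\mathcal F$ smallest eigenvalues of $S^\top MS$ are asymptotically equal to those of $M$.

Indeed, write $M^{-1}=YDY^\top+O(1)$, where $D$ contains the diverging eigenvalues and $Y$ their orthonormal eigenvectors. The range of $Y$ tends to $\mathcal F$, so $(S^{-1}Y)^\top S^{-1}Y\to I$. Now use $(S^\top MS)^{-1}=(S^{-1}Y)D(S^{-1}Y)^\top+O(1)$.

*Bowls.* Here $\chi<0$ and $\ker\bar B=\mathcal F$, so $l_j=0$ for $j>k$ by (∗). Along the orbit of $\bar\xi$, every mean has squared $\bar B$-distance at most $V(\bar\xi)$ from a minimizer. Hence the limit of $\mu^\top B\mu$ is at most $4V(\bar\xi)$. Also $s(\mathcal T^T\bar\xi)<1$.

By (11), eventually $\hat B\preceq K'\tilde B$, with $K'$ depending only on $\bar\xi$. Then (∗) gives $\hat l_j\gtrsim0$ for $j>k$. By (2) and (10), $D_d\lesssim0$. Therefore, for $n>k$,
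$$
D_n=D_d-\sum_{j>n}(\hat l_j-l_j)\lesssim0.
$$
It follows that (12) is $\lesssim3^{k+1}D_k\simeq-3^{k+1}|\chi|T$.

*Ridges.* The limit of $\hat B$ has rank $k+1$, so $\hat l_{k+1}\simeq\chi T$. The determinant of the covariance of $(y,x)$ in (3) is $\sigma^2\lambda_1\cdots\lambda_k$. It has degree $k+2$ and is multiplied by $\det G$ at each step. Hence $\sum_jl_j=\lim\log(\det S)^2\simeq(k+2)\chi T$, and
$$
\sum_{j>k}l_j\simeq2\chi T.\tag{13}
$$

We next show that $\hat l_j\le0$ for $j>k+1$. Fix $e\in\ker\bar B$ with $\bar v^\top e=1$. Then $\tilde v^\top e\to1$ and $e^\top Be\to0$. On the span of the eigenvectors of $\hat B$ numbered $j,\dots,d$, consider the linear map
$$
z\mapsto z'=z-\frac{\tilde v^\top z}{\tilde v^\top e}\,e.
$$
For unit $z$ in this span, $z^\top Bz\le\hat\lambda_j\to0$ and $|\tilde v^\top z|=O(\hat\lambda_j^{1/2})$. Uniformly in $z$, we get $\|z'\|\to1$ and
$$
z'^\top\tilde Bz'=z'^\top Bz'\le(1+o(1))\hat\lambda_j.
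$$
The min–max principle and (∗) give $\hat l_j\le0$.

Together with (13), this yields $D_n\lesssim\sum_{j>n}l_j$ for all $n\ge k$. Thus (12) is
$$
\lesssim\sum_{n>k}3^n\Big(2\sum_{j>n}l_j-l_n\Big)=-3^{k+1}\sum_{j>k}l_j\simeq-2\cdot3^{k+1}\chi T.\qquad∎
$$

**Proposition 2.** *Let $q<1/2$ and $\tau<\tau_{\rm crit}(q)$, and assume (A) or (B). There are $K,R<\infty$ and $\rho<1$, depending only on $(d,q,\tau)$, such that*
$$
V(P_t)\le R\,\lambda_{\min}(AC_t),\qquad V(P_{t+1})\le\rho\,V(P_t)
$$
*for all $t\ge t_0:=K\big(1+\log\big(V(P_0)/\lambda_{\min}(AC_0)\big)\big)$.*

*Proof.* The increment of $U$ need not extend continuously to singular states, so we record it as an extra coordinate. To each regular $\xi\in\mathcal K'$ associate the sequence whose $t$-th entry consists of the normalized state at time $t$ and the increment $\Delta_t=U(\mathcal T^{t+1}\xi)-U(\mathcal T^t\xi)$. Take the closure of these sequences in the compact space $(\mathcal K'\times[-K,K])^{\mathbb N}$. Let $\Omega$ be the part of the closure whose initial state is singular. It is compact and invariant under the shift.

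An ergodic measure on $\Omega$ projects to an ergodic measure on the singular states of $\mathcal K'$. By Lemma 1 and Proposition 1, the projection has $\chi\ne0$ and satisfies the hypothesis of Lemma 7. That lemma and Birkhoff's theorem give $\int\Delta_0\le-|\chi|<0$. By Lemma 2, there is $N$ with $\sum_{t<N}\Delta_t<-1$ on $\Omega$.

Consequently there is $U_*$ such that
$$
U(\mathcal T^N\xi)\le U(\xi)-1\quad\text{for all regular }\xi\in\mathcal K'\text{ with }U(\xi)\ge U_*.
$$
Otherwise, counterexamples with $U\to\infty$ would have a limit point in $\Omega$ with $\sum_{t<N}\Delta_t\ge-1$.

Since the increments are bounded, $U(\xi_t)\le U_*+2NK$ for all $t\ge N(1+U(\xi_0))$. By (10), $V\le R\lambda_d$ for $t\ge t_0$. Then $s\ge\lambda_d\ge V/R$, and (2) gives the contraction. ∎

### 4.4 The Other Learning Rates

**Proposition 3.** *Let $q<1/2$ and $\tau<\tau_{\rm crit}(q)$. If $\liminf_t{\rm Cond}(AC_t)<\infty$, then $m_t\to0$.*

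*Proof.* We first quantify the half-space approximation of [14]. Let $\delta=\lambda_1/s$ be small, and let $e=v/\|v\|$. Then $W/(2\|v\|)=e^\top Z+O(\delta\|Z\|^2)$. By Markov's inequality, the error exceeds $\sqrt\delta$ with probability $O(\sqrt\delta)$. So the $q$-quantile is $\alpha_q+O(\sqrt\delta)$, and the selected set differs from $\{e^\top Z\le\alpha_q\}$ with probability $O(\sqrt\delta)$. Cauchy–Schwarz gives $G=I+\beta ee^\top+O(\delta^{1/4})$. Hence
$$
\frac{s(\mathcal T\xi)^2}{s(\xi)^2}=1+\beta+O(\delta^{1/4}),\qquad\frac{\lambda_1(\mathcal T\xi)}{\lambda_1(\xi)}\le1+\beta+O(\delta^{1/4}).\tag{14}
$$

Suppose that $\lim f(m_t)>0$. Write $s_t=s(\xi_t)$ and $a_t=\lambda_1(\xi_t)/s_t^2$. Since $s_t^2\ge4\lambda_d(\xi_t)f(m_t)$, there are $R_1$ and arbitrarily large times $t_1$ with $a_{t_1}\le R_1$.

From $t_1$ on, as long as $a_t\le2R_1$, we have $\delta\le2R_1s_t$. This is uniformly small if $t_1$ is large. By (14), $s_{t+1}^2\ge(1+\beta/2)s_t^2$, and $\log a_t$ increases by $O(s_t^{1/4})$ per step. Because $s_t$ grows geometrically, the total increase is $O(\sup_{t\ge t_1}s_t^{1/4})$, which is less than $\log2$ for large $t_1$. Thus $a_t\le2R_1$ forever, and $s_t\to\infty$. This contradicts (2). ∎

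**Proposition 4.** *Let $q\in(0,1)$ and $\tau\in(0,1]$ satisfy $\tau>\tau_{\rm crit}(q)$. Then*
$$
\lim_tf(m_t)\ge V(P_0)-K\sqrt{{\rm Var}_{P_0}f}.
$$

*Proof.* For any state, let $\psi$ and $\Psi$ be the first and second moments of $Z$ given $W\le\kappa$. Then $G=I+\tau(\Psi-I)-\tau^2\psi\psi^\top$.

Ehrhard's inequality [8] states that $\Phi^{-1}$ of the Gaussian measure is concave under Minkowski combinations of convex sets. Hence $H(z)=\Phi^{-1}(\Pr(W(Z+z)\le\kappa))$ is concave. Differentiating $\Phi(H)$ at zero gives $\psi=c_q\nabla H$ and $\Psi-I=c_q(\nabla^2H-\alpha_q\nabla H\nabla H^\top)$. Therefore
$$
G\preceq I+\tau(\tau_{\rm crit}-\tau)\psi\psi^\top.
$$
On a ridge, $\psi\ne0$ because selection lowers the mean of $y$. So $\det G<1$, and Lemma 1 applied to $\sigma^2\lambda_1\cdots\lambda_k$ gives $\chi<0$. On bowls $\chi<0$ as well. By Lemma 2, $s(\mathcal T^N\xi)\le s(\xi)/2$ for some $N$ and all $\xi$. Thus $\sum_ts(\xi_t)\le Ks(\xi_0)$, and (2) completes the proof. ∎

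The following corollary collects Propositions 2–4.

**Corollary 1.** *Consider the update (1) on $f(x)=x^\top Ax$ with $A\succ0$ and $C_0\succ0$.*

1. *Let $q<1/2$ and $\tau<\tau_{\rm crit}(q)$. Suppose that $\tau\le\tau_0(q)$, or that $q\ge q_*$, or that $m_0$ is a sum of at most two eigenvectors of $C_0A$. With $t_0$, $R$ and $\rho<1$ as in Proposition 2, and $t_0$ rounded up, every $t\ge t_0$ satisfies*
$$
{\rm Cond}(AC_t)\le R,\qquad m_t^\top Am_t+{\rm Tr}(AC_t)\le\rho^{\,t-t_0}\,V(P_0).
$$
*In particular, $(m_t,C_t)\to(0,O)$ linearly, and the condition-number assumption of [14] holds with frequency one.*

2. *For every $q<1/2$ and $\tau<\tau_{\rm crit}(q)$, we have $(m_t,C_t)\to(0,O)$ whenever ${\rm Cond}(AC_t)$ does not tend to infinity.*

3. *Let $\tau>\tau_{\rm crit}(q)$, which includes every $\tau$ when $q\ge1/2$. For each $m_0\ne0$ and all sufficiently small $C_0$, we have $\lim_tf(m_t)>0$.*

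## 5 Conclusion

Under (A) or (B), discrete-time IGO controls the shape of its own covariance and converges linearly, with constants independent of the Hessian. The value $\tau_{\rm crit}(q)$ is the exact threshold between global and premature convergence in every dimension when $q_*\le q<1/2$, and for every $q<1/2$ when $d\le2$.

Conditions (A) and (B) are used only to prove that $L$ decreases in one step on a ridge. Proving this single inequality for all $\tau<\tau_{\rm crit}(q)$ would extend Proposition 2 to the whole subcritical range. That extension, the critical learning rate, and the dependence of $\rho$ on $d$ remain open.

## A Proof of Lemma 4

Here $c$ and $K$ depend only on $q_0$, and $\tau\le1/2$. We use two dimension-free facts.

- A convex function of a Gaussian vector has a log-concave distribution function [16].
- A nonconstant polynomial $X$ of degree at most two in a Gaussian vector satisfies $\Pr(|X-t|\le\delta)\le K(\delta/\sqrt{{\rm Var}X})^{1/2}$ for all $t$ and all $\delta>0$ [7].

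Put $J=\|x\|^2$ and $s_J^2={\rm Var}J$, so that $s^2=1+s_J^2$. In this appendix $Z$ is the standardization of $x$. Fix $a=\lambda_i$, which satisfies $a\le s$, and write
$$
w-w_a=\frac{2a\tau}q\,\omega,\qquad\omega(u)=\frac1{2a}e^{-(\kappa-u)/(2a)}\,\mathbb I\{u\le\kappa\}.
$$
Note that $\int\omega=1$. Let $F$ be the distribution function of $W$.

**1. Upper bounds.** Let $u_0$ be the $(q/2)$-quantile of $W$. The second fact gives $\kappa-u_0\ge cs$. For a unit vector $n$, let $F^n$ be the distribution function of $W$ when $Z$ is shifted by $n$. Cauchy–Schwarz gives $F^n(u_0)\ge F(u_0)^2/\mathrm e$. By log-concavity,
$$
(F^n)'(u)\le(\log F^n)'(u)\le\frac{-\log F^n(u_0)}{u-u_0}\le\frac Ks\qquad\text{for }u\ge\frac{u_0+\kappa}2.
$$
For smaller $u$, we have $\omega(u)\le1/(\kappa-u)\le K/s$. Averaging the shifts by $n$ and $-n$ gives
$$
\mathbb E[\cosh(n^\top Z)\,\phi(\kappa-J)]\le K/s,\qquad\mathbb E[\cosh(n^\top Z)\,\omega(W)]\le K/s.\tag{15}
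$$

**2. A lower bound.** Let $\theta=F'(\kappa)/q$. Chebyshev's inequality gives $F(\mathbb EW+2s)\ge3/4$ and $\kappa\ge\mathbb EW-s/\sqrt q$. Log-concavity then gives $\theta\ge c/s$ and $F(\kappa-u)\le qe^{-\theta u}$. Hence
$$
\mathbb E\omega(W)=\frac{q-\mathbb EF(\kappa-2a\eta)}{2a}\ge\frac{q\theta}{1+2a\theta}\ge\frac cs.
$$
For any real $t$, the second fact gives
$$
\mathbb E[\omega(W)\mathbb I\{|y-t|\le\delta\}]=\int\omega(u)\,\mathbb E[\phi(u-J)\mathbb I\{|u-J-t|\le\delta\}]\,du\le K\sqrt{\delta/s_J}.
$$
If $\delta$ is a sufficiently small constant multiple of $s_J/s^2$, this is at most $\frac12\mathbb E\omega(W)$. Therefore
$$
\mathbb E[(y-t)^2\omega(W)]\ge c\,s_J^2/s^5\qquad\text{for all }t.\tag{16}
$$

**3. The regression coefficient.** Integrating out $y$ gives
$$
{\rm Cov}_0(n^\top Z,y)=-\frac\tau q\mathbb E[n^\top Z\,\phi(\kappa-J)]+\frac{\tau^2}{q^2}\mathbb E[n^\top Z\,\Phi(\kappa-J)]\;\mathbb E\phi(\kappa-J).
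$$
Its absolute value is at most $K\tau s_J$, because $n^\top Z$ is centered and $\phi,\Phi$ are Lipschitz. By (15), it is also at most $K\tau/s$. Together these give the bound $K\tau s_J/s^2$. The covariance of $Z$ under $Q$ is at least $(1-\tau)I$. Hence $g:=2r^\top x$ equals $h\,n^\top Z+{\rm const}$ for some unit vector $n$, with
$$
|h|\le K\tau s_J/s^2.\tag{17}
$$

**4. Conclusion.** The form $\Gamma={\rm Cov}_0-{\rm Cov}_a$ is positive semidefinite. A variance is a minimum over centering constants, so every affine $\ell$ satisfies
$$
\mathbb E[(\ell-\bar\ell_0)^2(w-w_a)(W)]\le\Gamma(\ell,\ell)\le\mathbb E[(\ell-\bar\ell_a)^2(w-w_a)(W)].
$$
Since $1/2\le w_a\le1/q_0$, the $w_a$-weighted means of $n^\top Z$ and $y$ are bounded by $K$. Thus (15)–(17) give $\Gamma(g,g)\le K\tau^2\,\Gamma(y,y)$. Also $0<\Gamma(y,y)\le K\tau$, because $w-w_a\le\tau/q$.

For $\tau$ small in terms of $q_0$, Cauchy–Schwarz now yields
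$$
0<\tfrac12\Gamma(y,y)\le\Gamma(\varepsilon,y)=\Gamma(y,y)-\Gamma(g,y)\le\tfrac32\Gamma(y,y)<\tfrac12.
$$
Finally, ${\rm Cov}_0(\varepsilon,y)={\rm Cov}_0(\varepsilon,\varepsilon)\ge1-\tau\ge1/2$. This proves (7). ∎

## B Proof of Lemma 6

**1. Reduction to a density inequality.** We have $(\sigma^+)^2={\rm Cov}_0(y,y)\ge{\rm Cov}_\lambda(y,y)$. By (6) and (8), it suffices to show that $1/p_1(\kappa)-1/p_0(\kappa)\ge2\lambda\tau/q$.

Divide $W$ by $2\lambda$. It becomes the sum of a centered normal variable, with some standard deviation $\varsigma>0$, and an independent gamma variable of shape $n=k/2$ and scale one. Let $F$ and $p$ be its distribution function and density. Let $g$ be the corresponding density for shape $n+1$, so that $g'=p-g$. Put $h=\Phi^{-1}\circ F$. Since $\tau/q\le-\alpha_q/\phi(\alpha_q)$, it suffices to prove
$$
\mathcal E:=\frac1g-\frac1p+\frac h{\phi(h)}\ge0\quad\text{on }\mathbb R.\tag{18}
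$$

**2. Reduction to a monotonicity statement.** Put $N=g/\phi(h)$ and $M=g/p$. Direct differentiation gives $(\log N)'=p\,\mathcal E$ and
$$
\mathcal E'=-\frac{M'}g-p\Big(\frac1g-\frac1p\Big)^2+\frac{p\,(1+h^2)}{\phi(h)^2}.
$$
At a zero of $\mathcal E$, this becomes $\mathcal E'=pg^{-2}(N^2-MM')$.

As $x\to-\infty$, we have $N\le F/\phi(h)\to0$. As $x\to\infty$, we have $g\asymp x^ne^{-x}$, $1-F\asymp x^{n-1}e^{-x}$ and $\phi(h)\asymp\sqrt x\,(1-F)$. So $N\to\infty$.

If (18) fails, there is therefore a bounded interval $(x_0,x_1)$ on which $\mathcal E<0$, with $\mathcal E=0$ at both ends. On it $N$ decreases, while $\mathcal E'(x_0)\le0\le\mathcal E'(x_1)$. Thus
$$
MM'(x_0)\ge N(x_0)^2>N(x_1)^2\ge MM'(x_1).
$$
It remains to prove that $MM'$ is nondecreasing.

**3. A moment equation.** Let $\zeta(u)$ and $\nu(u)=\zeta'(u)$ be the mean and variance of the density proportional to $t^{n-1}e^{ut-t^2/2}$ on $(0,\infty)$. Writing out the convolutions gives $M(x)=\frac\varsigma n\,\zeta(x/\varsigma-\varsigma)$. We must therefore show that $D:=(\zeta\nu)'\ge0$.

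Integration by parts gives $\mathbb Et^2=n+u\zeta$ and $\mathbb Et^3=(n+1)\zeta+u\,\mathbb Et^2$. The strict Cauchy–Schwarz inequality $\zeta\,\mathbb Et^3>(\mathbb Et^2)^2$ then gives
$$
\zeta^2>n\nu.\tag{19}
$$
For $u<0$ we have $\zeta<n/|u|$, so $\zeta$ and $\nu$ tend to zero as $u\to-\infty$. Differentiating $\nu=n+u\zeta-\zeta^2$ and eliminating $u$ gives
$$
\nu'=\zeta(1-\nu)+\frac{\nu(\nu-n)}\zeta,\qquad D=2\nu^2-n\nu+\zeta^2(1-\nu).
$$
At a zero of $D$, one more differentiation gives
$$
D'=\frac{\nu^2}\zeta\,(3n+\zeta^2-8\nu).\tag{20}
$$
The positive function $\zeta\nu$ tends to zero at $-\infty$, so $D>0$ at arbitrarily negative points. It is thus enough to show that (20) is positive at every zero of $D$.

**4. The sign at a zero.** Suppose first that $\nu\le1$. By (19), $0=D\ge(2-n)\nu^2$, so $n\ge2$. Then $3n+\zeta^2-8\nu>6-6\nu\ge0$.

Suppose next that $\nu>1$. A density whose negative logarithm has second derivative at least one on its supporting interval has variance at most one [4]. This excludes $n\ge1$, so $n=1/2$. We claim that for $n=1/2$,
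$$
\nu<\min\{\tfrac34\zeta,\ \tfrac12+\tfrac38\zeta,\ \tfrac54\}\quad\text{everywhere}.
$$
This holds for small $\zeta$ by (19). Regard $\nu$ as a function of $\zeta$, with slope $\zeta(1-\nu)/\nu+(\nu-\frac12)/\zeta$. At a first contact with the bound, there are three possibilities.

- If $\zeta\le4/3$, the slope is $\frac34+\frac43-\zeta-\frac1{2\zeta}\le\frac34+\frac43-\sqrt2<\frac34$.
- If $4/3<\zeta\le2$, then $\nu>1$ and the slope is less than $\frac38$.
- If $\zeta>2$, the slope is $-\frac\zeta5+\frac3{4\zeta}<0$.

Each slope is smaller than the left slope of the bound, which is impossible at a first contact. This proves the claim.

At our zero of $D$ we therefore have $1<\nu<5/4$. Substituting $\zeta^2(\nu-1)=2\nu^2-\nu/2$ gives
$$
(\nu-1)\big(\tfrac32+\zeta^2-8\nu\big)=6\nu\big(\tfrac32-\nu\big)-\tfrac32>0.
$$
Hence (20) is positive in both cases, and the lemma follows. ∎
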